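# Smooth strings and unavoidable local extreme values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y_i=\mu(i/n)+\varepsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors and known $\sigma$. We ask how few local extreme values a function $f$ can have if it

- minimises the smooth taut string functional
$$\sum_{i=1}^n(y_i-f_i)^2+\sum_{i=1}^{n-1}\lambda_i\sqrt{(f_{i+1}-f_i)^2+n^{-2}}$$
for some positive weights, which may depend on the data and on $\mu$,
- satisfies, for a fixed $\tau>2$ and all index intervals $I$, the multiresolution criterion
$$\Big|\sum_{i\in I}(y_i-f_i)\Big|<\sigma\sqrt{\tau|I|\log n}.\tag{1}$$

The least number, divided by $\log n$, converges in probability to $2$ if $\mu$ is constant. It converges to $4/3$ if $\mu$ is $C^2$ with non-zero slope at both ends and only non-degenerate critical points. In the second case, on a fixed interior interval surrounding the $\kappa$ critical points, the least number converges in law to $\kappa+2\,\mathrm{Bin}(\kappa,e^{-5\tau V})$, where $V$ is the volume of an explicit convex body in $\mathbb R^3$. The results are the same for every convex differentiable penalty on first differences with a unique minimum at zero.

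*Key words:* Nonparametric regression, modality, taut string, concave majorant, points of increase.

## 1 Local weights and modality

### 1.1 Introduction

When Kovac (2007) applied the smooth taut string to a noisy sample of the Blocks signal, the fit had several small local extreme values that the signal does not have. The weights had been tuned by local squeezing. He removed the artefacts by adding monotonicity constraints taken from the ordinary taut string.

This leaves open whether the fault lies with the tuning or with the functional. There are $n-1$ weights, almost one for each observation, and one might expect that some choice of them gives the right shape. We therefore ask for the least modality over all weights that give an adequate fit.

For the Gaussian models described in the abstract, no choice gives the right shape. The weights control the size of each increment of the fit, but its sign is tied to the cumulative residuals. A local maximum can occur only where the partial sums of the data cross those of the fit from below. Random walks rarely cross a curve just once, and Brownian motion never crosses a Lipschitz curve in this way.

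This has two consequences. Near the ends of the data the fit must follow a convex hull of the partial sums, which costs a logarithmic number of local extreme values. Near a true peak it needs a point of increase of a random walk. The logarithm in (1) exactly balances the logarithmic rarity of such points, so the probability of success has a limit strictly between zero and one. That limit depends neither on the curvature of the peak nor on the noise level.

We count all local extreme values, however small. The optimal weights are constructed using $\mu$ and are not proposed as a method.

### 1.2 Previous work

The ordinary taut string was studied by Mammen and van de Geer (1997) and Davies and Kovac (2001). It minimises the modality within its tube, also when the weights are local (Dümbgen and Kovac, 2009, Theorem 3.2). For regularisation within the region (1) see Davies, Kovac and Meise (2009). False modes and false inflection points of linear smoothers have been counted for given bandwidths by Mammen, Marron and Fisher (1992) and Riedel (2018). We know of no earlier count that is optimised over all data-dependent weights.

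Dvoretzky, Erdős and Kakutani (1961) proved that Brownian motion has no points of increase. Peres (1996) showed that a symmetric walk of $n$ steps has one with probability of order $1/\log n$. We need a Poisson limit with the exact constant. Its proof uses last-exit decompositions in the manner of Erdős and Taylor (1960) and the clumping idea of Aldous (1989). Concave majorants are handled with results of Groeneboom (1983) and Abramson and Pitman (2011).

The results are stated in Section 2 and illustrated in Section 3. Section 4 treats non-convex penalties and curves, and Section 5 contains the proofs.

## 2 The simplest smooth taut string

### 2.1 The setting

Let $g_1,\dots,g_{n-1}$ be convex and differentiable, each with a unique minimum at $0$. A *smooth string* is a vector that minimises
$$T(f)=\sum_{i=1}^n(y_i-f_i)^2+\sum_{i=1}^{n-1}\lambda_i\,g_i(f_{i+1}-f_i)\tag{2}$$
for some $\lambda\in(0,\infty)^{n-1}$. A vector is *adequate* if it satisfies (1). Its *modality* is the number of sign changes of $f_{k+1}-f_k$, zeros being ignored.

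Let $M_n$ be the least modality of an adequate smooth string. Let $M_n(J)$ be the corresponding minimum when only the differences with $k/n\in J$ are considered.

We take $\sigma=1$ and write $\mu_i=\mu(i/n)$. The partial sums of $y$, $f$ and $\varepsilon$ are denoted by $Y$, $F$ and $S$. They are interpolated linearly, and we put $u=F-Y$. "With high probability" (whp) means with probability tending to one.

Kovac uses $\tau=2$. For $\tau=2$ the signal itself is whp inadequate, whereas for $\tau>2$ it is whp adequate (Siegmund and Venkatraman, 1995). We assume $\tau>2$ unless stated otherwise.

### 2.2 The range of the functional

The set of smooth strings does not depend on the penalty.

**Lemma 1**

*(i) A vector $f$ is a smooth string if and only if $u_n=0$ and $\operatorname{sgn}(f_{k+1}-f_k)=\operatorname{sgn}u_k$ for all $k<n$.*

*(ii) For almost every $y$ the following holds. If $s\in\{-1,1\}^{n-1}$ and*
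$$u_n=0,\qquad s_ku_k\ge0,\qquad s_k(f_{k+1}-f_k)\ge0\quad(k<n),\tag{3}$$
*then $f$ is a limit of smooth strings whose differences have the signs $s$.*

Since (1) is an open condition, an adequate solution of (3) yields an adequate smooth string with the signs $s$.

A *chain* for a function is a sequence of reals $\xi_0<\dots<\xi_r$ such that, on the *links* $[\xi_{j-1},\xi_j]$, the function lies alternately weakly below and weakly above its chord.

**Lemma 2** *Let $f$ be a smooth string.*

*(i) If $f$ has modality $r-1$, then $Y$ has a chain $0=\xi_0<\dots<\xi_r=n$ consisting of zeros of $u$.*

*(ii) At every interior vertex $v$ of the concave majorant of $Y$ we have $f_{v+1}<f_v$. At every interior vertex of the convex minorant we have $f_{v+1}>f_v$.*

Thus every smooth string rises wherever the isotonic regression jumps and falls wherever the antitonic regression jumps.

### 2.3 The ends of the data

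Following the concave majorant of a random walk produces a chain with about $\log K$ points in $(0,K)$. To first order no chain does better.

**Lemma 3** *Let $\epsilon>0$. Whp as $K\to\infty$, every chain for $S$ that starts at $0$ and ends at or beyond $K$ has at least $(1-\epsilon)\log K$ points in $(0,K)$.*

**Lemma 4** *Let $\tau>0$, $\epsilon>0$ and $0<\beta<1$, and suppose that $\sum_{i\le n^\beta}(\mu_i-\mu(0))^2\to0$. Whp every adequate smooth string has at least $(\beta-\epsilon)\log n$ local extreme values in $[0,n^\beta]$.*

Call $\mu$ *regular* if $\mu\in C^2[0,1]$, $\mu'(0)\mu'(1)\ne0$, and $\mu''\neq0$ at each zero of $\mu'$. Denote these zeros by $t_1,\dots,t_\kappa$.

**Theorem 1** *Let $\tau>2$.*

*(i) If $\mu$ is constant, then $M_n/\log n\to2$ in probability. The same holds for the least modality of all smooth strings, adequate or not.*

*(ii) If $\mu$ is regular, then $M_n/\log n\to4/3$ in probability.*

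By comparison, the signal itself is whp an adequate function with modality $0$ or $\kappa$.

### 2.4 The peaks

For $x\in\mathbb R$ and $a,b\ge0$ put
$$\psi_{x,a,b}(t)=a\,1\{t<0\}+b\,1\{t>0\}-2xt-t^2.$$
This is the error made when a parabolic peak is replaced by two constant pieces that meet at $x$, at depths $a$ and $b$ below the parabola. Define
$$\mathcal K=\Big\{(x,a,b):\ a,b\ge0,\ \int_s^{s'}\psi_{x,a,b}\le\sqrt{s'-s}\ \text{ for all }s<s'\Big\},\qquad V=\operatorname{vol}\mathcal K .$$
The constraints are linear, and $\mathcal K$ is compact, convex and closed under decreasing $a$ or $b$. Since $r-r^3/12\le\sqrt r$ for $r>0$,
$$\mathcal K\supset\{a,b\ge0,\ x^2+a\le1,\ x^2+b\le1\}.\tag{4}$$
In particular $V\ge16/15$.

**Theorem 2** *Let $\tau>2$ and let $\mu$ be regular. Let $J\subset(0,1)$ be a compact interval with $t_1,\dots,t_\kappa$ in its interior. Then*
$$M_n(J)\ \to\ \kappa+2\,\mathrm{Bin}\big(\kappa,e^{-5\tau V}\big)\quad\text{in distribution.}$$

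So each true extreme costs either one or three local extreme values, independently in the limit. The probability of three is positive, though smaller than $3\cdot10^{-5}$.

The proof rests on a limit theorem for points of increase. Extend $S$ to a two-sided walk and put
$$D^-(\xi)=\sup_{j>0}\frac{S(\xi-j)-S(\xi)}j,\qquad D^+(\xi)=\sup_{j>0}\frac{S(\xi)-S(\xi+j)}j .$$
These are the drifts needed on the left and on the right to make $\xi$ a point of increase. For an integer $m$, let $m_1<m$ be the point at which the supremum $D^-(m)$ is attained, and put $D_2^-(m)=D^-(m_1)$.

**Lemma 5** *Let $\delta\to0$, $L=\log(1/\delta)$ and $N\delta^2/L\to\theta\in(0,\infty)$.*

*(i) Let $A$ be a finite union of boxes $[x_1,x_2]\times[0,a]\times[0,b]$ with non-empty interiors. The probability that there is a $\xi$ with*
$$\big(\xi/N,\ D^-(\xi)/\delta,\ D^+(\xi)/\delta\big)\in A\tag{5}$$
*tends to $1-e^{-2\theta\operatorname{vol}A}$, whether $\xi$ ranges over the integers or the reals.*

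*(ii) Let $x_1<x_2$ and $0<a<R$. The probability that some integer $m\in[x_1N,x_2N]$ satisfies*
$$D_2^-(m)\le a\delta<D^-(m)<R\delta,\qquad D^+(m)\le a\delta$$
*has lower limit at least $1-\exp\{-2\theta(x_2-x_1)a^2\log(R/a)\}$.*

At a peak, (1) allows a depth $\delta\asymp(\log n/n)^{2/5}$ over a width $N$ with $N\delta^2=\tau\log n$. Hence $2\theta=5\tau$.

## 3 Examples

### 3.1 A worst case

Take data with $Y_k=\epsilon(-1)^kk(n-k)$. Every even $k$ in $(0,n)$ is a vertex of the concave majorant, and every odd one is a vertex of the convex minorant. By Lemma 2 every smooth string has the largest possible modality, $n-2$. For small $\epsilon$ the zero function is adequate.

### 3.2 Test signals

Lemma 4 concerns only one end of the signal and includes $\tau=2$. It applies with every $\beta<2/3$ if $\mu$ is Lipschitz near that end, and with every $\beta<1$ if $\mu$ is constant there.

Whp an adequate smooth string therefore has at least $(4/3-\epsilon)\log n$ local extreme values for Heavisine and at least $(2-\epsilon)\log n$ for Blocks. No rule for choosing the weights can replace the monotonicity constraints in Section 2.5 of Kovac (2007).

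## 4 Further applications

### 4.1 Non-convex penalties

The necessity part of Lemma 1(i) uses only stationarity and $\operatorname{sgn}g_i'(x)=\operatorname{sgn}x$. The lower bounds therefore hold for all stationary points of (2) with penalties such as $\log(1+x^2)$. They also hold for every iterate of reweighted least squares on first differences with finite positive weights.

### 4.2 Curves in the plane

Kovac also fits planar curves by penalising their weighted length. If consecutive fitted points are distinct, the stationarity equations show that each coordinate satisfies Lemma 1(i). Suppose that the true curve runs along the horizontal axis and that the noise is Gaussian. By Theorem 1(i), whp every such fit changes between rising and falling at least $(2-\epsilon)\log n$ times.

## 5 Proofs

The letters $c,C$ denote positive constants, and $\rho=\log\log n$. We use the following facts.

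**(F1)** The lengths and increments of the faces of the concave majorant $\hat S$ of $S$ on $[0,\infty)$ form a Poisson process on $\mathbb N\times(0,\infty)$ with intensity $k^{-1}P(S_k\in dx)$. On $[0,n]$ the number of faces is distributed as a sum of independent Bernoulli$(1/k)$ variables, $k\le n$. See Abramson and Pitman (2011, Theorem 9 and equation (1)).

Put $q(d)=P(S_k<dk\text{ for all }k\ge1)$. Then $q(d)\sim\sqrt2\,d$ as $d\to0$ (Janssen and van Leeuwaarden, 2007). By (F1), the number of faces with slope above $d$ is Poisson with mean $-\log q(d)$. Let $v(d)$ be the vertex at which these faces end. It also follows from (F1) that $d^2v(d)$ is tight in $(0,\infty)$ as $d\to0$.

**(F2)** Brownian motion $B$ almost surely has no local points of increase or decrease (Dvoretzky, Erdős and Kakutani, 1961). The slopes of its concave majorant on $[0,\infty)$ form a Poisson process with intensity $ds/s$ (Groeneboom, 1983). By scaling, the number of vertices in $(R^\eta,R^{1-\eta})$ is therefore $(\frac12-\eta+o_P(1))\log R$ as $R\to\infty$.

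**(F3)** For every $\tau'>2$, whp $|\sum_I\varepsilon_i|\le\sqrt{\tau'|I|\log n}$ for all intervals $I\subset[1,n]$ (Siegmund and Venkatraman, 1995). By the law of the iterated logarithm, whp $|S_k|\le C\sqrt{\rho k}$ for all $k\le n$, and likewise from the right end.

### 5.1 Proof of Lemma 1

Summing the partial derivatives of $T$ shows that stationarity is equivalent to $u_n=0$ and
$$2u_k=\lambda_kg_k'(f_{k+1}-f_k)\qquad(k<n).$$
These equations can be solved for $\lambda_k>0$ exactly when the signs agree. This proves (i).

For (ii) put $z_k=y_{k+1}-y_k$ and $d_k=f_{k+1}-f_k$. With $u_0=u_n=0$ we have
$$z_k=d_k-(u_{k+1}-2u_k+u_{k-1}).$$
This defines a surjective linear map $(d,u)\mapsto z$. Condition (3) says that $(d,u)$ lies in a certain closed orthant.

The image of that orthant is a convex cone. Its boundary is a null set, and its interior is the image of the open orthant (Rockafellar, 1970, Theorem 6.6). So for almost every $y$, if (3) has a solution then it has a solution with strict inequalities. Proper convex combinations of the two solutions are smooth strings by (i). ∎

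### 5.2 Proof of Lemma 2

Choose zeros of $u$ that separate its sign runs. On a link where $u\ge0$, Lemma 1 shows that $F$ is convex. Since $F=Y$ at the ends of the link, $Y\le F\le$ chord. The case $u\le0$ is symmetric. This proves (i).

For (ii) let the majorant $\hat Y$ have slopes $s_->s_+$ on the two sides of $v$, and suppose that $f_{v+1}\ge f_v$. Then $u_v\ge0$, and either $f_{v+1}>s_+$ or $f_v<s_-$.

In the first case $F_{v+1}>\hat Y_{v+1}$, so $u_{v+1}>0$ and $f_{v+2}>f_{v+1}$. By induction $F_k>\hat Y_k$ for all $k>v$, which contradicts $u_n=0$. The second case contradicts $u_0=0$ in the same way. The minorant is treated symmetrically. ∎

### 5.3 Proof of Lemma 3

A link on which a function lies below its chord cannot contain a vertex of the concave majorant in its interior. The same is true for the other type of link and the convex minorant.

Fix a small $\eta>0$. Call a window $(K',RK')$ *bad* if some chain covering it has fewer than $(1-3\eta)\log R$ points inside it. We show that, for large fixed $R$, the window is bad with probability less than $\eta$ once $K'$ is large.

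By tightness of $d^2v(d)$, with probability close to one both hulls have vertices in each of $(K',R^\eta K')$ and $(R^{1-\eta}K',RK')$. Every covering chain then has a point in each of these intervals. It therefore suffices to consider chains inside the window that start in the first interval and end in the second.

Take any sequence $K'\to\infty$. Couple the walks so that $S(K't)/\sqrt{K'}\to B(t)$ uniformly on $[0,R]$, almost surely. Suppose that chains with fewer than $(1-3\eta)\log R$ points exist infinitely often. Along a subsequence their lengths and types are fixed and their rescaled points converge. Some links may shrink to points. On each of the others $B$ lies on the corresponding side of its chord.

Suppose that two consecutive surviving links have opposite types. Their common end is then a point of increase or decrease of $B(t)+kt$ for some integer $k$. By (F2) and the Cameron–Martin theorem this almost surely does not happen. So all surviving links have the same type, say below the chord.

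Every vertex of the concave majorant of $B$ in $(R^\eta,R^{1-\eta})$ must now be a common end of two surviving links. Since types alternate, at least two chain points converge to it. One of the two hulls of $B$ therefore has fewer than $\frac12(1-3\eta)\log R$ vertices in this interval. By (F2) this has small probability for large $R$, and the reverse Fatou lemma gives the claim.

Apply the claim to the windows $(R^i,R^{i+1})\subset(0,K)$. For large $K$, Markov's inequality shows that with probability at least $1-2\sqrt\eta$ at most a fraction $\sqrt\eta$ of them are bad. Since $\eta$ is arbitrary, the lemma follows. ∎

### 5.4 Proof of Lemma 4

We may assume that $\mu(0)=0$ and $\epsilon<\beta/2$. Put $K_j=\lfloor n^{\beta-j\epsilon}\rfloor$ for $j=0,1,2$. The law of $(y_i)_{i\le K_0}$ is within total variation distance $o(1)$ of that of pure noise. Hence whp the conclusion of Lemma 3 holds, with $K=K_2$, for all chains for $Y$ inside $[0,K_0]$. Also whp
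$$\max_{[0,K_j]}|Y|\le\sqrt{K_j}\log n\quad(j=0,2),\qquad\max_{[0,K_1]}(\pm Y)\ge\frac{2\sqrt{K_1}}{\log n}.$$

Suppose that the chain of an adequate smooth string has no point in $(K_2,K_0]$. Let $\xi\le K_2$ be its last earlier point, and assume by symmetry that $u\ge0$ on $[\xi,K_0]$.

Between $\xi$ and the maximiser of $Y$ on $[0,K_1]$, the mean slope of $F$ is at least $K_1^{-1/2}/\log n$. By convexity the same bound holds on $[\xi,K_0]$. Thus
$$u(K_0)\ge\frac{K_0}{2\sqrt{K_1}\log n}-2\sqrt{K_0}\log n\ge n^{\epsilon/3}\sqrt{K_0},$$
which contradicts (1).

So the chain has a point in $(K_2,K_0]$, and Lemma 3 gives at least $(\beta-3\epsilon)\log n$ sign changes before it. As $\epsilon$ is arbitrary, this proves the lemma. ∎

### 5.5 Proof of Lemma 5

We work in a window of length $O(N)$ around the origin and put
$$h=\delta^{-2}L^{-16},\qquad\ell=\delta^{-2}L^{1/2},\qquad H=\delta^{-2}L^{3/4},$$
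rounded to integers. With probability $1-O(1/L)$,
$$\Big|\sum_I\varepsilon_i\Big|\le C\sqrt{|I|\log\log|I|}\quad\text{for all intervals $I$ with $|I|\ge\ell$ that meet the window.}\tag{6}$$
Indeed, for each dyadic length $2^i\ge\ell/2$ it suffices to control the oscillation of $S$ on $O(L)$ intervals. Each fails with probability at most $i^{-3}$, and $i\ge L$.

The bound in (6) is $o(\delta|I|)$. On this event, conditions such as $D^\pm(m)\le a\delta$ or $D_2^-(m)\le a\delta$, with $a>0$ fixed, depend only on the increments within $2\ell$ of $m$.

In part (i) choose $R$ larger than all the $a$ and $b$. Put $\Delta=R\delta$, $q=q(\Delta)$ and $X(t)=S(t)+\Delta t$. Let $\mathcal C$ be the set of integers $m$ with $D^\pm(m)<\Delta$. These are the points of increase of $X$.

The *rate* of a stationary family of integers is the probability that a given integer belongs to it. The rate of $\mathcal C$ is $q^2$, and $Nq^2=O(L)$.

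**Step 1: gaps.** Given $m\in\mathcal C$, the past and the future are independent. The later points of $\mathcal C$ form a renewal process, in which $m+k$ occurs with probability
$$r_k=P(X_k>0,\ 0<X_j<X_k\text{ for }0<j<k),\qquad r_0=1.$$
Call such a path a bridge.

Without drift the bridge probability is $1/(2k)$. This formula was conjectured by Mori, Majumdar and Schehr (2020). It is only a tool here, and we derive it from the decomposition of Hammersley and Welsh (1962). Split a positive path at its maximum, then at the subsequent minimum, and so on. This is a bijection onto sequences of alternately rising and falling bridges with decreasing heights.

Let $\Gamma(z)$ be the generating function of the driftless bridge probabilities for $k\ge1$. The increments are symmetric and the heights have no atoms, so paths with $j$ pieces contribute $\Gamma(z)^j/j!$. Sparre Andersen's formula gives
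$$e^{\Gamma(z)}=\sum_{k\ge0}P(S_1,\dots,S_k>0)z^k=(1-z)^{-1/2},$$
as required.

The drift introduces the likelihood ratio $e^{\Delta S_k-k\Delta^2/2}$. On a bridge this is at least $e^{-k\Delta^2/2}$. Hölder's inequality with exponent $L^2$ gives a matching upper bound. Hence $r_k\sim1/(2k)$ uniformly for $1\le k\le h$.

For general $k$ put $d=\max(\Delta,k^{-1/2})$. The probability that $S_j+dj>0$ for all $j>k$ is bounded below. Harris' inequality therefore gives $P(X_1,\dots,X_k>0)\le Cq(d)\le Cd$. Applying this to the two halves of a bridge yields
$$r_k\le C(k^{-1}+\Delta^2).$$
Consequently $U(k)=\sum_{j\le k}r_j$ satisfies $U(h/2)\sim U(H)\sim L$.

Let $G$ be a gap of the renewal process. The last-exit identity
$$\sum_{j=0}^kr_jP(G>k-j)=1$$
gives $P(G>k)\le1/U(k)$. With $k=2H$ it also gives
$$1\le U(H)P(G>H)+C\Delta^2(h+H/L).$$
The last term tends to zero, so
$$P(G>h/2)\sim P(G>h)\sim P(G>H)\sim1/L.\tag{7}$$

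**Step 2: clusters.** Divide $\mathcal C$ into clusters at the gaps longer than $h$. By (7) their last points have rate $(1+o(1))q^2/L$. Call a cluster *good* if it has at most $L^2$ points and each of its points $m$ has two properties:

- both suprema $D^\pm(m)$ are attained at distances of at least $\delta^{-2}L^{-4}$,
- $|S(\xi)-S(m)|\le\delta^{-1}L^{-6}$ whenever $|\xi-m|\le2L^2h$.

The other clusters have rate $o(q^2/L)$. Indeed, the size of a cluster is geometric with mean asymptotic to $L$. By (F1), the points that violate the first property have rate at most
$$2q^2\sum_{k\le\delta^{-2}L^{-4}}k^{-1}P(0<S_k<\Delta k)=O(q^2L^{-2}).$$
The points that violate the second have rate $O(e^{-cL^2})$.

Let $m$ belong to a good cluster, and let $\xi$ satisfy $|\xi-m|\le2L^2h$ and $D^\pm(\xi)<\Delta$. Inserting the maximising point for $m$ into the supremum for $\xi$ gives
$$D^\pm(m)\le D^\pm(\xi)+O(\delta L^{-2}).\tag{8}$$
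In particular $D^\pm$ varies by $o(\delta)$ over a good cluster.

Being the first point of a cluster is, given $m\in\mathcal C$, a property of the past. So for $0<b<R$, the first points with $D^+\le b\delta$ have rate $q\,P(G>h)\,q(b\delta)$. By (8) and stationarity, the last points with $D^+\le b\delta$ have asymptotically the same rate.

Being a last point is a property of the future. Hence, for any event $E\subset\{D^-(m)<\Delta\}$ determined by the past of $m$,
$$P\big(E,\ m\text{ is a last point},\ D^+(m)\le b\delta\big)\sim P(E)\,q(b\delta)/L.\tag{9}$$
Taking $E=\{D^-(m)\le a\delta\}$ shows that the expected number of last points satisfying (5) tends to $2\theta\operatorname{vol}A$.

In part (ii), the condition on the past says that exactly one face has slope above $a\delta$ and that this slope is below $R\delta$. By (F1) its probability is
$$q(a\delta)\log\frac{q(R\delta)}{q(a\delta)}\sim\sqrt2\,a\delta\log(R/a).$$
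So the expected number of last points qualifying in (ii) tends to $2\theta(x_2-x_1)a^2\log(R/a)$.

**Step 3: the Poisson limit.** Cut the window into $O(L^{1/4})$ blocks of length $H$, separated by intervals of length $6\ell$. Whp the separating intervals contain no last point.

By (7), the last points that are followed by another point of $\mathcal C$ within distance $H$ have rate $o(q^2/L)$. The probability that a block contains a qualifying last point thus differs from the expected number of such points by $o(H/N)$.

On the event (6), which fails with probability $o(H/N)$, different blocks are decided by disjoint sets of increments. The probability that there is no qualifying last point therefore tends to the exponential of minus the limiting mean. This proves (ii) and the lower bound in (i).

**Step 4: real positions.** We show that whp every real $\xi$ in the window with $D^\pm(\xi)<\Delta$ lies within $2h$ of $\mathcal C$. Whp all clusters near the window are good. By (8), a point satisfying (5) then produces a last point satisfying (5) for an arbitrarily small enlargement of $A$. This gives the upper bound in (i).

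For $m=\lfloor\xi\rfloor$ we have $\max_{j\le m}X_j<\min_{j>m}X_j$. Let these extremes be attained at $m-i$ and $m+1+i'$. For fixed $m,i,i'$ this event is the intersection of three independent events. Those for the two outer pieces of the path each have probability $q$. Given $X_{m+1}-X_m=z>0$, the one for the middle piece has probability at most $\pi_i(z)\pi_{i'}(z)$, where
$$\pi_i(z)=P(X_1,\dots,X_i<0,\ X_i>-z)\le C(1+z)^2(1+i)^{-3/2}.$$

To check this bound, remove the drift. This can only increase the probability, because the likelihood ratio is at most one on the event. The first third of the path must stay negative, the reversed last third must stay below $z$, and the middle third must have its sum in a given interval of length $z$. These conditions contribute the factors $Ci^{-1/2}$, $C(1+z)i^{-1/2}$ and $Czi^{-1/2}$.

It follows that such integers $m$ have rate $O(q^2)$. Those with $\max(i,i')>L^4$ have rate $O(q^2L^{-2})$, so whp there are none in the window.

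Whp, throughout the window, all steps of $X$ are at most $L$ in absolute value and every stretch of $L^{13}$ steps has range greater than $3L^5$. The middle piece then has range at most $3L^5$.

The two outer pieces are conditionally independent. Their own points of increase form renewal processes with gap $G$. A renewal at a distance in $(L^{13},h]$ from the middle piece lies beyond the range of that piece, and so belongs to $\mathcal C$. The probability that one outer piece has no such renewal is at most
$$U(L^{13})\,P(G>h/2)=O(\log L/L).$$
The expected number of $m$ for which both pieces fail is $O(Nq^2L^{-2}\log^2L)=o(1)$. ∎

### 5.6 Construction of a simple adequate string

Let $\mu$ be regular. The points $0$, $n$ and $nt_j$, rounded to integers, divide $[0,n]$ into monotone pieces. To each such point $p$ we attach scales.

- At $nt_j$, define $\delta$ and $N$ by $\delta=\frac12|\mu''(t_j)|(N/n)^2$ and $N\delta^2=\tau\log n$, and take $\ell$ as in Section 5.5. Lemma 5 applies around $p$ with $2\theta=5\tau$.
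- At $0$ and $n$, put $\delta=\rho n^{-1/3}$, $N=n\delta$ and $\ell=n^{2/3}$.

In both cases $\ell=o(N)$, $\rho=o(\ell\delta^2)$ and $\rho^2=o(N\delta^2)$. Within $O(N)$ of $p$ the signal varies by $o(\delta)$ over $\ell$ steps.

Fix a small $\eta>0$ and consider an increasing piece $[p,p']$. An *anchor* at $p$ is an integer $m=p+O(N)$ together with a level $\nu=\mu_m+b\delta$, where $\eta\le b=O(1)$, such that
$$S(m+j)-S(m)\le\begin{cases}(b-\eta)\delta j,&0\le j\le\ell,\\ C\sqrt{\rho j},&\ell\le j\le n.\end{cases}$$
An anchor $m'$ at $p'$ has a level $\nu'=\mu_{m'}-a\delta'$ and satisfies the same bounds for $S(m'-j)-S(m')$, with $a$ and the scales of $p'$. Decreasing pieces are treated by changing signs.

**Joining two anchors.** Put
$$w(k)=\rho\sqrt{(k-p)(p'-k)/n},\qquad\phi_i=\mu_i+w(i)-w(i-1)+\gamma,$$
where $|\gamma|\le\rho^{3/4}n^{-1/2}$. Use $\phi$ on $[p+\eta_1N,\,p'-\eta_1N']$, with the constant $\eta_1$ so small that $\phi$ starts below $\nu$ and ends above $\nu'$.

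On the first half of this range $w'=o(\delta)$ and $w''=o(\delta/N)$, while the increments of $\mu$ are at least $c\delta/N$. The second half is similar. So $\phi$ is increasing.

Define $f_{m+1},\dots,f_{m'}$ by truncating $\phi$ at $\nu$ and $\nu'$ and extending it by these constants. This sequence is non-decreasing, with a flat zone of length $O(N)$ or $O(N')$ at each end. By (F3),
$$\sum_{i=m+1}^{m'}(f_i-y_i)=\gamma(p'-p)(1+o(1))+O(\sqrt{\rho n}).$$
By continuity we can choose $\gamma$ so that this sum vanishes.

The partial sums $\sum_{i=m+1}^{m+j}(f_i-y_i)$ are then non-negative. Up to the midpoint there are three ranges, with $C_1$ a large constant.

- For $j\le\ell$ we have $f_i-\mu_i=(b+o(1))\delta$, and the first anchor bound applies.
- For $\ell\le j\le C_1N$ the sum of $f_i-\mu_i$ is at least $c\delta j$, while the noise contributes at most $o(\delta j)$.
- For $j\ge C_1N$ the increments of $w$ make that sum at least $c\rho\sqrt j$, while the noise contributes at most $C\sqrt{\rho j}$.

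Beyond the midpoint the same argument runs backwards from $m'$. Thus, once $u_m=0$, condition (3) holds with $s_k=1$ for $m<k<m'$. At an anchor $u$ vanishes, so we may take whichever sign $f$ requires.

**The ends.** Suppose that $\mu'(0)>0$. Whp $m=v(\delta)$ is at most $\ell$ and is an anchor with $b=2$. For $i\le m$ put
$$f_i=\mu_i+\hat S(i)-\hat S(i-1).$$
Then $u=\hat S-S\ge0$, with equality at the vertices, and $f$ increases between the vertices. By (F1) there are $(\frac13+o_P(1))\log n$ vertices up to $m$. Each causes at most two sign changes. The other cases are symmetric.

**The peaks.** Consider a maximum at $p$. Minima are treated by changing signs. Let $A_-$ be a finite union of boxes with $A_-+(0,2\eta,2\eta)\subset\mathcal K$.

Suppose first that (5), centred at $p$, holds for $A_-$ at an integer $m$. Put
$$x=(m-p)/N,\qquad a=D^-(m)/\delta+\eta,\qquad b=D^+(m)/\delta+\eta.$$
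By (6), $m$ is an anchor for both adjoining pieces, with levels $\mu_m-a\delta$ and $\mu_m-b\delta$. This gives one sign change.

Otherwise apply Lemma 5(ii) on $[-\frac12,-\frac14]$ with $a=\frac18$. For large $R$ it supplies a point $m$ with probability arbitrarily close to one, and $m-m_1<\ell$ by (6). Use $m_1$ and $m$ as anchors with $a=b=\frac14$, and put
$$f_i=\mu_i-D^-(m)\qquad(m_1<i\le m).$$
On this stretch $f$ increases and $u\ge0$, with equality at both ends. This gives at most three sign changes.

In both cases $(x,a+\eta,b+\eta)\in\mathcal K$. In the second case this follows from (4).

**Adequacy.** Near each peak, define the main part of $|f_i-\mu_i|$ to be $\delta\,\psi^+_{x,a,b}((i-m)/N)$, where $\psi^+$ is the positive part. Everything else has sum $o(\sqrt{|I|\log n})$ over $I$, uniformly in $I$. The individual contributions are as follows.

- The terms from $w$ and $\gamma$ give $O(\rho\sqrt{|I|})$.
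- The slopes of $\hat S$ give at most $\hat S(|I|)=O(\sqrt{\rho|I|})$ on the end pieces.
- The flat zones at the ends give $O(\rho^{3/2}\sqrt{|I|})$.
- The stretch $(m_1,m]$ gives $O(\delta\sqrt{\ell|I|})$.
- Approximating $\mu$ by a parabola gives $o(\delta\sqrt{N|I|})$.

The set $\{\psi_{x,a,b}>0\}$ is an interval. On a subinterval of length $r$, the integral of $\psi_{x,a,b}$ is at most $\min(Cr,\sqrt r-\eta r)$. Hence the main part of one peak has sum at most $(1-c)\sqrt{\tau|I|\log n}$.

If $|I|\ge\ell$ and $I$ meets exactly one main part, the noise is negligible by (6), and (1) holds. In all other cases the main parts contribute $o(\sqrt{|I|\log n})$, and (1) follows from (F3) with $2<\tau'<\tau$.

By Lemma 1(ii) there is an adequate smooth string with the signs constructed here.

### 5.7 Proof of Theorem 1

For (i) we may take $\mu=0$. Lemma 2(i) and Lemma 3, applied from both ends with $K=n/2$, give the lower bound for all smooth strings.

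For the upper bound let $F$ be the concave majorant of $Y$ on $[0,n]$. Then (3) holds with $s_k=-1$ at the vertices and $s_k=1$ elsewhere. By (F1) this gives at most $(2+o_P(1))\log n$ sign changes. Concavity and (F3) give $|\sum_If_i|\le C\sqrt{\rho|I|}$, so $f$ is whp adequate. Lemma 1(ii) completes the argument.

For (ii), Lemma 4 applies at both ends with every $\beta<2/3$. The construction in Section 5.6 has at most $(\frac43+o_P(1))\log n+3\kappa$ sign changes. ∎

### 5.8 Proof of Theorem 2

We need a lower bound to match Section 5.6. We work on the events (F3) and (6). Every adequate $f$ then satisfies
$$\Big|\sum_I(f_i-\mu_i)\Big|\le2\sqrt{\tau|I|\log n}.\tag{10}$$

In each monotone piece of $\mu$ fix a subinterval of $J$ that is bounded away from the critical points. By (10) it contains an index at which $f$ moves strictly in the same direction as $\mu$. Between two consecutive such indices the number of sign changes is odd.

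Suppose that this number is one around a maximum $p$. By Lemma 1 there is a real zero $\xi$ of $u$ such that, between the two indices, $u\ge0$ and $F$ is convex to the left of $\xi$, while $u\le0$ and $F$ is concave to its right.

Put $x=(\xi-p)/N$. Between $\xi$ and $p$ the sequences $f$ and $\mu$ are monotone in opposite directions. Applying (10) to the two halves of this interval gives $cx^2\le C|x|^{-1/2}$. So $x$ is bounded.

Let the mean slopes of $F$ on $[\xi-\ell,\xi]$ and $[\xi,\xi+\ell]$ be $\mu(\xi/n)-a\delta$ and $\mu(\xi/n)-b\delta$. For $0<j\le\ell$, the inequality $u(\xi-j)\ge0$ and convexity give
$$Y(\xi)-Y(\xi-j)\ge F(\xi)-F(\xi-j)\ge j\big(\mu(\xi/n)-a\delta\big).$$
Together with (6) this shows that $a\ge-o(1)$ and $D^-(\xi)\le(a+o(1))\delta$. The same holds for $b$ and $D^+(\xi)$.

Further than $\ell$ from $\xi$, and between the two indices, $f$ lies below the corresponding mean slope. For fixed $s<s'$, apply (1) and (6) on $[\xi+sN,\xi+s'N]$. This yields
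$$\int_s^{s'}\psi_{x,a,b}\le\sqrt{s'-s}+o(1).$$
The intervals $[-1,0]$ and $[0,1]$ show that $a$ and $b$ are bounded. By compactness, $(x,a,b)$ is within $o(1)$ of $\mathcal K$, uniformly in $f$. Hence $\xi$ satisfies (5), centred at $p$, for any fixed finite union of boxes $A_+$ that contains a neighbourhood of $\mathcal K$ in $\mathbb R\times[0,\infty)^2$.

Let $Z_+$ be the number of critical points at which no real $\xi$ satisfies (5) for $A_+$. Let $Z_-$ be the number at which no integer satisfies it for $A_-$. We have shown that whp
$$\kappa+2Z_+\le M_n(J)\le\kappa+2Z_-.$$
By (6), different critical points are whp decided by disjoint sets of errors. Lemma 5 therefore gives
$$Z_\pm\to\mathrm{Bin}\big(\kappa,e^{-5\tau\operatorname{vol}A_\pm}\big)\quad\text{in distribution.}$$
Since $\mathcal K$ is convex and closed under decreasing $a$ and $b$, both volumes can be made arbitrarily close to $V$. ∎

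## 6 Conclusions

Under Gaussian noise and for $\tau>2$, the best weights leave an adequate smooth string with about $2\log n$ local extreme values for a constant signal and about $\frac43\log n$ for a regular one. In the regular case all but boundedly many of them can be confined to the ends of the data. A true peak costs three local extreme values instead of one with a small universal probability, $e^{-5\tau V}$. Within the family (2), obtaining the correct modality for these signals requires a penalty with a corner at zero or explicit monotonicity constraints.
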